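# Bias and fluctuations of sample approximations to optimization problems with multivariate first order dominance constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 60D05, 60F05.

*Key words and phrases.* Stochastic programming, multivariate stochastic order, sample approximation, discrepancy, central limit theorem, up-right matching.

**Abstract**

We study sample approximations of problems in which a vector of $m\ge2$ outcomes must dominate a benchmark in the first order, on all upper sets between two given ones. We assume independent samples of size $N$, smooth compactly supported densities, and a regular solution with finitely many smooth, nondegenerate active sets. After a deterministic centering, the sample optimal value is asymptotically normal, with variance determined by the dual utility function. We also find the leading term of the bias in this centering. It is the product of a universal constant, an explicit surface integral, and the rate $N^{-1/2}(\log N)^{3/4}$ for $m=2$ or $N^{-1/m}$ for $m\ge3$. To identify the planar constant, we prove that the number of unmatched points in the up-right matching of two uniform samples, divided by $\sqrt N(\log N)^{3/4}$, converges.

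## 1 Introduction

A set $U\subset\mathbb R^m$ is an *upper set* if $U+\mathbb R^m_+\subset U$. A random vector $X$ *dominates* $Y$ *in the first order* if $P[X\in U]\ge P[Y\in U]$ for all closed upper sets $U$.

Let $V$ be a random vector in $\mathbb R^s$, let $g:\mathbb R^n\times\mathbb R^s\to\mathbb R^m$ be continuous, and put $X_z=g(z,V)$. We consider the problem

$$
\begin{aligned}
\min\ &f(z)\\
\text{s.t. }&P[X_z\in U]\ge P[Y\in U],\quad U\in\mathcal U,\\
&z\in Z,
\end{aligned}\tag{1}
$$

where $\mathcal U$ consists of all closed upper sets between two given ones. Let $\varphi$ be its optimal value. Replacing the laws of $V$ and $Y$ by the empirical measures $\mu_N,\nu_N$ of two independent i.i.d. samples $V_1,\dots,V_N$ and $Y_1,\dots,Y_N$ gives the *sample problem*, with optimal value $\varphi_N$.

For $m=1$, problem (1) is the model of Dentcheva, Henrion and Ruszczyński [4]. They bound the change of the optimal value by a discrepancy between the measures, and they express its directional derivatives through dual utility functions. For $m\ge2$ these two principles suggest different sampling errors. The derivative formula suggests a centered normal error of order $N^{-1/2}$, whereas the discrepancy over upper sets has a larger order.

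We show that both effects occur, and we compute both. Suppose that the solution $\hat z$ is regular in the sense of Definition 2.1. This requires smooth compactly supported densities, a growth condition, and a constraint qualification with unique multipliers $\lambda_i$. It also requires finitely many nondegenerate active sets $U_i$, whose boundaries are smooth, have positive normals, and avoid the boundaries of the two given sets. Put $\hat u=\sum_i\lambda_i\mathbb 1_{U_i}$ and

$$
\beta_N=N^{-1/2}\big(\tfrac12\log N\big)^{3/4}\quad(m=2),\qquad \beta_N=N^{-1/m}\quad(m\ge3).
$$

Our main result, Theorem 4.4, provides deterministic numbers $B_N$ such that

$$
\varphi_N=\varphi+B_N+\frac1N\sum_{k=1}^N\big[\hat u(Y_k)-\hat u(g(\hat z,V_k))\big]+o_P(N^{-1/2}),\tag{2}
$$

$$
\lim_{N\to\infty}\frac{B_N}{\beta_N}=\kappa_m\sum_i\lambda_i\int_{\partial U_i}q^{1-1/m}\,(\mathbf n_1\cdots\mathbf n_m)^{1/m}\,dS.\tag{3}
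$$

Here $q$ is the density of $Y$, $\mathbf n$ is the inner unit normal, and $\kappa_m\in(0,\infty)$ depends only on $m$. When the limit (3) is positive, an interval of length $O(N^{-1/2})$ around $\varphi_N$ covers $\varphi$ with probability tending to zero. The constants $\kappa_m$ are defined by limits, and we do not evaluate them.

Limit theorems for optimal values are known for finitely many expectation constraints [13] and for scalar dominance of order at least two [5]. They rest on the delta method, which does not apply here because upper sets are not a Donsker class [7]. Multivariate first order constraints are formulated for finite samples in [1], and finite sample guarantees for relaxations appear in [10]. Centering at an expectation in a non-Donsker problem follows del Barrio and Loubes [3]. For $m=2$, the integral in (3) is the functional that governs longest monotone subsequences [6].

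The planar case requires a sharp form of the up-right matching theorem. The order $\sqrt N(\log N)^{3/4}$ in that problem is due to Shor [14], Leighton and Shor [9], and Rhee and Talagrand [12]. Theorem 3.5 shows that the normalized quantity converges; I know of no earlier proof of this.

The closest work is that of Otto, Palmieri and Wagner [11], who found the leading asymptotics for curves with quadratic energy in a white noise field. Step 1 of Theorem 3.3 is a version of their result, and the idea of linearizing the geometry is taken from them. I also recall, without a precise reference, a continuation of their work that treats the ratio of white noise to Euclidean perimeter. Here the curves are monotone, and the role of rotations is played by the diagonal maps that preserve the order.

Section 2 reduces the sample problem to finitely many constraints and describes their fluctuations. Section 3 constructs the constants. Section 4 proves matching bounds for the bias and derives (2)–(3).

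## 2 Stability

Let $m\ge2$ and $e=m^{-1/2}(1,\dots,1)$. We write $x=t+ye$, or $x=(t,y)$, with $t\in e^\perp\cong\mathbb R^{m-1}$. The closed upper sets other than $\emptyset$ and $\mathbb R^m$ are the epigraphs $U_h=\{y\ge h(t)\}$ of Lipschitz functions whose gradients lie almost everywhere in the simplex

$$
S=\{\xi\in e^\perp:\ e-\xi\in\mathbb R^m_+\}.
$$

We call such functions *admissible*. They are closed under maxima, minima and addition of constants. For $m=2$ they are the 1-Lipschitz functions of one variable.

Thus $\mathcal U=\{U_h:h\in\mathcal H\}$, where $\mathcal H$ is the set of admissible $h$ with $a\le h\le b$, and $a<b$ are admissible. This set is compact for locally uniform convergence. Define

$$
\Delta(z,h)=P[Y\in U_h]-P[X_z\in U_h],
$$

and let $\Delta_N(z,h)$ be its sample counterpart.

**Definition 2.1** *A feasible point $\hat z$ is a* regular solution *of (1) if the following conditions hold for some $c>0$ and $\gamma\ge1$.*

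(i) *$Z$ is compact and convex, $f$ is $C^1$, and $g$ is Lipschitz in $z$, uniformly in $v$. For $z$ in a neighborhood of $Z$, the vector $X_z$ has a density $p_z(x)$ that is $C^1$ in $(z,x)$. The density $q$ of $Y$ is $C^1$. All these densities vanish outside one bounded set.*

(ii) *$f(z)\ge f(\hat z)+c\|z-\hat z\|^\gamma$ for all feasible $z$.*

(iii) *Put $\rho=(p_{\hat z}+q)/2$ and $d(h,\tilde h)=\int_{U_h\triangle U_{\tilde h}}\rho$. There are $C^1$ functions $h_1,\dots,h_J$, at positive $d$-distances from each other, with $a<h_i<b$, $\nabla h_i\in\operatorname{int}S$, $\Delta(\hat z,h_i)=0$, and*

$$
\Delta(\hat z,h)\le-c\min_i d(h,h_i)^2,\qquad h\in\mathcal H.\tag{4}
$$

*Moreover, $\partial_y(q-p_{\hat z})>0$ at the points of their graphs where $\rho>0$.*

(iv) *Put $G_i=\nabla_z\Delta(\hat z,h_i)$. Some $z^1\in Z$ satisfies $\langle G_i,z^1-\hat z\rangle<0$ for all $i$, and exactly one $\lambda\in\mathbb R^J_+$ satisfies $-\nabla f(\hat z)-\sum_i\lambda_iG_i\in N_Z(\hat z)$.*

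The first part of (iv) corresponds to the differential uniform dominance condition of [4].

For an example, take $f(z)=z$, $Z=[-1,1]$, $g(z,v)=v+ze$, and constants $a<0<b$. Let $V$ and $Y$ have smooth compactly supported product densities $w(t)p_*(y)$ and $w(t)q_*(y)$. Assume that $p_*(0)>0$ and $\int_y^\infty(q_*-p_*)=-cy^2$ on $[a,b]$. Then $\Delta(0,h)=-c\int wh^2$, and $\hat z=0$ is regular with $J=1$, $h_1=0$ and $\lambda=1/p_*(0)$. The limit (3) is positive in this example.

In Sections 2 and 4 we assume that $\hat z$ is regular, and write $U_i=U_{h_i}$. Small smooth compactly supported perturbations of $h_i$ remain in $\mathcal H$. The first variation of $\Delta(\hat z,\cdot)$ therefore vanishes at $h_i$, which gives

$$
p_{\hat z}=q=\rho\quad\text{on }\partial U_i.
$$

Translations and dilations do not affect (2)–(3), so we assume that the supports lie in $[0,1]^{m-1}\times[-\frac12,\frac12]$. Constants $C$ do not depend on $N$ or on dyadic levels. Suprema can be restricted to countable subclasses, up to null events. For the standard concentration and comparison inequalities we refer to [2].

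We begin with a chaining estimate of the type found in [7].

**Lemma 2.2** *Divide a cube in the coordinates $(t,y)$ into $2^{lm}$ congruent cells, $l\ge1$. Let $[h]$ be the union of the cells contained in $U_h$. Suprema are taken over all admissible $h$.*

(a) *If the variables $\zeta_Q$ attached to the cells are independent and centered, with $Ee^{|\zeta_Q|}\le C$, then $E\sup_h|\sum_{Q\subset[h]}\zeta_Q|$ is $O(l2^l)$ for $m=2$ and $O(2^{l(m-1)})$ for $m\ge3$.*

(b) *Let $\Pi$ be a Poisson process on the cube, with intensity at most $M/\mathrm{volume}$, where $M\ge2$. Then $E\sup_h|\Pi(U_h)-E\Pi(U_h)|$ is $O(\sqrt M\log M)$ for $m=2$ and $O(M^{1-1/m})$ for $m\ge3$.*

**Proof.** Define $[h]_j$ in the same way at each level $j\le l$. Its heights in neighboring columns differ by a bounded number of cells, so there are at most $\exp(C2^{j(m-1)})$ such sets. The increment $[h]_j\setminus[h]_{j-1}$ contains at most $C2^{lm-j}$ cells of level $l$. By Bernstein's inequality, the largest absolute sum over such an increment has expectation at most

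$$
C\big(2^{lm/2+j(m-2)/2}+2^{j(m-1)}\big).
$$

Summing over $j$ proves (a).

For (b), take $2^{lm}\asymp M$ and apply (a). The remainder $U_h\setminus[h]$ is covered by $O(2^{l(m-1)})$ cells determined by $[h]$. A union bound shows that the largest total count of such cells has expectation $O(2^{l(m-1)})$. ∎

A sample of size $N$ becomes a Poisson process after adding or deleting $O(\sqrt N)$ points on average. Hence (b) also applies to samples. Let $\alpha_N$ be the sum of the discrepancies of $\nu_N$ over all $U_h$ and of $\mu_N$ over all sets $\{v:g(z,v)\in U_h\}$, $z\in Z$. Then

$$
P\big[\alpha_N>CN^{-1/m}\log N\big]\le1/N.\tag{5}
$$

For $z$ in a $1/N$-net of $Z$, this follows from (b) and the bounded difference inequality. For other $z$, the set $\{g(z,\cdot)\in U_h\}$ lies between the sets $\{g(z',\cdot)\in U_{h\pm C/N}\}$ for a net point $z'$, and their probabilities differ by $O(1/N)$.

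We now localize the constraints. Put $\mathcal H_i(\delta)=\{h\in\mathcal H:d(h,h_i)<\delta\}$. Fix $\delta_0>0$ smaller than half of every distance $d(h_i,h_k)$, $i\ne k$, and let

$$
D_i(z)=\sup_{h\in\mathcal H_i(\delta_0)}\Delta(z,h).
$$

The function $\Delta$ is uniformly Lipschitz in $z$. By (4), for $z\in Z$ near $\hat z$ this supremum is attained, and its maximizers satisfy $d(h,h_i)\le C\|z-\hat z\|^{1/2}$. Such a point $z$ is feasible if and only if all $D_i(z)\le0$.

For the sample problem, set

$$
r_N=N^{-1/(2m\gamma)},\qquad\delta_N=r_N^{1/3},\qquad Z_N=Z\cap\mathbb B(\hat z,r_N),
$$

$$
D_{N,i}(z)=\sup_{h\in\mathcal H_i(\delta_N)}\Delta_N(z,h),\qquad \bar D_{N,i}(z)=ED_{N,i}(z).
$$

For large $N$ we have $\bar D_{N,i}\ge D_i$ on $Z_N$. By (4) and (5), with probability tending to one, a point of $Z_N$ is feasible for the sample problem if and only if all $D_{N,i}(z)\le0$.

**Lemma 2.3** (a) *For every $\theta>0$ there is $\delta>0$ such that*

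$$
U_h\triangle U_i\subset R_\theta:=\{\rho\le\theta\}\cup\{|y-h_i(t)|<\theta\}\quad\text{for all }h\in\mathcal H_i(\delta).
$$

(b) *The Lipschitz constant of $D_i-\langle G_i,\cdot\rangle$ on $Z\cap\mathbb B(\hat z,r)$ tends to zero as $r\downarrow0$. That of $\bar D_{N,i}-\langle G_i,\cdot\rangle$ on $Z_N$ tends to zero as $N\to\infty$.*

**Proof.** Let $x\notin R_\theta$. If $x\in U_h\setminus U_i$, this set contains a cube $x+[0,r]^m$ on which $\rho\ge\theta/2$, with $r>0$ depending only on $\theta$. If $x\in U_i\setminus U_h$, use $x-[0,r]^m$. In both cases $d(h,h_i)\ge\theta r^m/2$, which proves (a).

Since $p_z\ge0$, the gradient $\nabla_zp_{\hat z}$ vanishes where $\rho=0$. Hence $\int_{R_\theta}\|\nabla_zp_z\|\to0$ as $\theta\downarrow0$ and $z\to\hat z$. Together with (a), this proves the assertion about $D_i$.

For $z,z'\in Z_N$, couple the samples from $p_z$ and $p_{z'}$ maximally, term by term. For large $N$, the quantity $D_{N,i}(z)-\Delta_N(z,h_i)$ depends only on the points in $R_\theta$, and adding or deleting one changes it by at most $1/N$. Its expectations at $z$ and $z'$ thus differ by at most $\int_{R_\theta}|p_z-p_{z'}|$. The last assertion follows. ∎

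The next lemma shows how to adjust a point when the constraints are shifted.

**Lemma 2.4** *For every $\eta>0$ there are $\varepsilon,C>0$ with the following property. Let $r\le\varepsilon$, and let $c_i-\langle G_i,\cdot\rangle$ be $\varepsilon$-Lipschitz on $Z\cap\mathbb B(\hat z,r)$ for each $i$. If $z\in Z$, $\sigma\in\mathbb R^J$ and $\|z-\hat z\|+C\|\sigma\|\le r$, then some $z'\in Z$ satisfies*

$$
\|z'-z\|\le C\|\sigma\|,\qquad c_i(z')\le c_i(z)-\sigma_i,\qquad f(z')\le f(z)+\langle\lambda,\sigma\rangle+\eta\|\sigma\|.
$$

**Proof.** By (iv) and convex duality under Slater's condition,

$$
\inf\big\{\langle\nabla f(\hat z),w\rangle:\ w\in\operatorname{cone}(Z-\hat z),\ \langle G_i,w\rangle<-\sigma_i\text{ for all }i\big\}=\langle\lambda,\sigma\rangle.
$$

For each unit vector $\sigma$, choose an $\eta/2$-optimal $w=\tau(\tilde z-\hat z)$ with $\tilde z\in Z$. By compactness, finitely many pairs $(\tau,\tilde z)$ serve all unit vectors, with objective error at most $3\eta/4$ and uniform slack in the constraints. For general $\sigma\neq0$, take the pair for $\sigma/\|\sigma\|$ and put $z'=z+\tau\|\sigma\|(\tilde z-z)$. For small $\varepsilon$, the slack absorbs the linearization errors. ∎

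In particular, for small $\alpha>0$ and $z\in Z$,

$$
\sup_{h\in\mathcal H}\Delta(z,h)\le\alpha,\quad f(z)\le\varphi+\alpha\quad\Longrightarrow\quad\|z-\hat z\|\le C\alpha^{1/\gamma}.\tag{6}
$$

Indeed, such points approach $\hat z$ as $\alpha\downarrow0$, by compactness. Lemma 2.4 with $c_i=D_i$ and $\sigma_i=\alpha$ gives a feasible point within distance $C\alpha$, to which (ii) applies.

**Proposition 2.5** *For each $i$,*

$$
\sup_{z\in Z_N}\big|D_{N,i}(z)-\bar D_{N,i}(z)-\Delta_N(\hat z,h_i)\big|=o_P(N^{-1/2}).
$$

**Proof.** Take a $1/N$-net of $Z_N$. For a net point $z'$, let $D^\pm(z')$ be $D_{N,i}(z')$ computed with the outcomes $g(z',V_k)\mp(C/N)e$. If $\|z-z'\|\le1/N$, then $D^-(z')\le D_{N,i}(z)\le D^+(z')$. By maximal coupling, $ED^+(z')-ED^-(z')=O(1/N)$. It therefore suffices to treat the polynomially many variables

$$
T=N\big[D^\pm(z')-\Delta_N(\hat z,h_i)\big]=\sup_{h\in\mathcal H_i(\delta_N)}\sum_{k=1}^N\psi_h(V_k,Y_k),\qquad|\psi_h|\le2.
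$$

Talagrand's inequality [15, Thm. 1.4] states that, if $E\sup_h\sum_k\psi_h^2(V_k,Y_k)\le\Sigma$, then

$$
P[|T-ET|\ge x]\le C\exp\big(-C^{-1}x\log(1+2x/\Sigma)\big).
$$

The function $\psi_h$ vanishes unless $Y_k$ or $g(\hat z,V_k)$ lies between the graphs of $\min(h,h_i)-Cr_N$ and $\max(h,h_i)+Cr_N$. This region is a difference of nested upper sets and has probability $O(\delta_N)$ under both laws. By (5), we may take $\Sigma=CN\delta_N$. For $x=\sqrt N\delta_N^{1/4}$ the bound is $C\exp(-\delta_N^{-1/2}/C)$. A union bound completes the proof. ∎

It remains to determine the bias $\bar D_{N,i}-D_i$.

## 3 The Universal Constants

### 3.1 Two Outcomes

Consider white noise on $[0,1]\times\mathbb R$ with bounded intensity $\chi$. Let $W(h)$ be the integral of $\mathbb 1_{U_h}-\mathbb 1_{U_0}$ against it, where $U_0=\{y\ge0\}$. Let $W_I(h)$ be the same integral restricted to $t\in I$.

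Denote by $\pi_k$ linear interpolation on the grid $2^{-k}\mathbb Z$. Let $\mathcal P_k$ be the space of polygons on this grid that vanish at $0$ and $1$. Define

$$
\mathcal E_k(\theta)=\Big\{\psi\in\mathcal P_k:\int_0^1\psi'^2\le\theta\Big\},\qquad
\mathcal L_k(\xi)=\{\psi\in\mathcal P_k:|\xi+\psi'|\le1\}.
$$

For unit intensity, put

$$
H(k)=E\sup_{\mathcal E_k(1)}W,\qquad F(k,\xi)=E\sup_{\mathcal L_k(\xi)}W,\qquad F(k)=F(k,0).
$$

Both $F(k)$ and $H(k)$ are nondecreasing, and $F(k)\le H(k)$. Their order will be $k^{3/4}$, so errors of order $\sqrt k$ are negligible. This allows us to use union bounds over all boundary data.

We use Dudley's entropy bound in the following form. Suppose that a centered Gaussian process has variances at most $\sigma^2$ and canonical covering numbers at most $(A/\varepsilon)^K$ for $\varepsilon\le\sigma$, where $A\ge3\sigma$. Then its absolute supremum has expectation at most

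$$
C\sigma\sqrt{K\log(A/\sigma)}.\tag{7}
$$

For bounded 1-Lipschitz polygons with $O(2^j)$ edges, we may take $K=O(2^j)$ and $A=O(1)$. If the variances are $O(2^{-j})$, then (7) is $O(\sqrt j)$.

For a dyadic interval $I$ with left endpoint $t_I$, put $\psi_I(t)=|I|\psi((t-t_I)/|I|)$. For an affine function $w$ and a class $\mathcal B$, define

$$
M(I,w,\mathcal B)=|I|^{-1}\sup_{\psi\in\mathcal B}\big[W_I(w+\psi_I)-W_I(w)\big].
$$

At unit intensity, shearing and scaling give

$$
EM(I,w,\mathcal E_k(\theta))=\theta^{1/4}H(k),\qquad EM(I,w,\mathcal L_k(\xi))=F(k,\xi).
$$

**Lemma 3.1** *For every $l\ge1$ there is a random variable $\Xi$ with $E\Xi\le C\sqrt l$ such that*

$$
|M-EM|\le(1+\theta^{1/4})\,\Xi\ \text{ for }\mathcal B=\mathcal E_k(\theta),\qquad |M-EM|\le\Xi\ \text{ for }\mathcal B=\mathcal L_k(\xi).
$$

*These bounds hold simultaneously for all dyadic $I$ with $|I|=2^{-j}$, all $k\le l-j$, all $w$ with $|w|\le2^l$ on $I$, and all $0\le\theta\le2^l$, $|\xi|\le1$.*

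**Proof.** The Gaussian variables in the supremum have standard deviations at most $C\theta^{1/4}$ and $C$, respectively. First restrict the endpoint values of $w$, and the parameters $\sqrt\theta$ and $\xi$, to multiples of $2^{-4l}$. There are at most $2^{Cl}$ cases, so Gaussian concentration and a union bound give the assertion for them.

The classes are 1-Lipschitz functions of $\sqrt\theta$ and $\xi$ in the uniform Hausdorff distance. For $\mathcal E_k$ this follows by scaling. If $\psi\in\mathcal L_k(\xi)$ and $|\xi|<1$, then $\|\psi\|_\infty\le1-|\xi|$, and multiplication by $\min_\pm(1\pm\tilde\xi)/(1\pm\xi)$ takes $\psi$ into $\mathcal L_k(\tilde\xi)$. Also $\mathcal L_k(\pm1)=\{0\}$.

Rounding thus moves each polygon by $O(2^{-4l})$. By (7), the largest resulting change in $M$ has expectation at most $C2^l2^{-2l}\sqrt{l2^l}\le C$. ∎

**Lemma 3.2** *Uniformly for $|\xi|\le1$, we have $F(k,\xi)=\sqrt{1-\xi^2}\,F(k)+O(\sqrt k)$.*

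**Proof.** The cases $k=0$ and $|\xi|=1$ are trivial. By shearing, $F(k,\xi)$ is the expected maximal noise, measured relative to the chord, over 1-Lipschitz grid polygons from $(0,0)$ to $(1,\xi)$. Let $\tilde F(k,\xi)$ be the same quantity for polygons with at most $2^k$ edges and arbitrary vertices. Interpolation on the grid moves such a polygon by at most $2^{-k}$. Hence (7) gives $\tilde F(k,\xi)=F(k,\xi)+O(\sqrt k)$.

The linear map

$$
(t+y,\ t-y)\mapsto\big((1+\xi)(t+y),\ (1-\xi)(t-y)\big)
$$

is a bijection between the classes defining $\tilde F(k,0)$ and $\tilde F(k,\xi)$. It multiplies areas by $1-\xi^2$. Therefore $\tilde F(k,\xi)=\sqrt{1-\xi^2}\,\tilde F(k,0)$. ∎

**Theorem 3.3** *The limit $c_*=\lim H(l)/l^{3/4}$ exists and is finite, and*

$$
\lim_{l\to\infty}F(l)/l^{3/4}=2^{-1/4}c_*.
$$

**Proof.** *Step 1: quadratic energy.* Let $l=j+k$. Decompose $h\in\mathcal E_l(1)$ into $\pi_jh$ and its remainders on the intervals $I$ of length $2^{-j}$. Their derivatives are orthogonal. If $\theta_0$ is the energy of $\pi_jh$ and $\theta_I$ is the energy of the rescaled remainder, then $\theta_0+\sum_I|I|\theta_I\le1$. Lemma 3.1 and concavity give

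$$
W(h)\le\theta_0^{1/4}H(j)+(1-\theta_0)^{1/4}H(k)+4\Xi.
$$

Put $c(l)=H(l)/l^{3/4}$. By Hölder's inequality,

$$
c(j+k)\le\max\{c(j),c(k)\}+C(j+k)^{-1/4}.
$$

Split a multiple $rk$ repeatedly into two multiples of $k$ that are as equal as possible. Along each branch the errors are dominated by a geometric series, so $c(rk)\le c(k)+Ck^{-1/4}$. Since $H$ is monotone, $\limsup c\le c(k)+Ck^{-1/4}$ for every $k$. Thus $c_*$ exists and is finite.

*Step 2: bounded slopes.* For $L\ge1$, define $H_L(l)$ like $H(l)$, with the additional constraint $|h'|\le L$. We claim that

$$
H_L(l)\ge(1-2L^{-3/2})H(l)-C\sqrt l.\tag{8}
$$

Given $h\in\mathcal E_l(1)$, select the maximal dyadic intervals $I$ that have a half on which the mean slope exceeds $L$ in absolute value. Each carries energy at least $L^2|I|/2$, so their total length is at most $2L^{-2}$.

Replace $h$ by its chord on each selected interval. The resulting polygon $\tilde h$ has energy at most one, and maximality gives $|\tilde h'|\le L$. The energies $\theta_I$ of the rescaled remainders satisfy $\sum|I|\theta_I\le1$. By Hölder's inequality, $\sum|I|\theta_I^{1/4}\le2L^{-3/2}$. Lemma 3.1 now gives

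$$
W(h)-W(\tilde h)\le2L^{-3/2}H(l)+3\Xi,
$$

which proves (8).

*Step 3: a recursion.* An element of $\mathcal L_{j+k}(0)$ is specified by a coarse polygon $w\in\mathcal L_j(0)$ and an arbitrary element of $\mathcal L_k(w'|_I)$ on each coarse interval. Lemmas 3.1 and 3.2 yield

$$
F(j+k)=E\sup_{w\in\mathcal L_j(0)}\Big[W(w)+F(k)\int_0^1\sqrt{1-w'^2}\Big]+O(\sqrt{j+k}).
$$

For $0\le x\le1$ we have $1-x(1+x)/2\le\sqrt{1-x}\le1-x/2$. The upper inequality and Lemma 3.1 give

$$
F(j+k)-F(k)\le\sup_{0\le\theta\le1}\Big[\theta^{1/4}H(j)-\frac\theta2F(k)\Big]+C\sqrt{j+k}.\tag{9}
$$

For a lower bound, let $L^2\theta\le1$, and restrict $w$ to energy at most $\theta$ and slopes $|w'|\le L\sqrt\theta$. Then

$$
F(j+k)-F(k)\ge\theta^{1/4}H_L(j)-(1+L^2\theta)\frac\theta2F(k)-C\sqrt{j+k}.\tag{10}
$$

*Step 4: the limit.* By Helly's theorem, every subsequence of the monotone functions $x\mapsto F(\lfloor xl\rfloor)/l^{3/4}$ has a further subsequence converging pointwise to a function $\Psi$. We have $\Psi(0)=0$, and (9) shows that $\Psi$ is continuous. If $c_*=0$, then $\Psi=0$ because $F\le H$.

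Suppose that $c_*>0$. In (9)–(10), take $k=\lfloor xl\rfloor$, $j=\lfloor(x+\tau)l\rfloor-k$ and $\theta=\tau\vartheta$. Using (8), let $l\to\infty$, then $\tau\downarrow0$, and then $L\to\infty$. We obtain the right derivative

$$
\Psi'_+(x)=\sup_{\vartheta\ge0}\Big[c_*\vartheta^{1/4}-\frac\vartheta2\Psi(x)\Big]=\frac34\,c_*^{4/3}\big(2\Psi(x)\big)^{-1/3}.
$$

It is infinite at $x=0$, so $\Psi>0$ on $(0,\infty)$. There the continuous function $\Psi^{4/3}$ has the constant right derivative $2^{-1/3}c_*^{4/3}$. Hence $\Psi(x)=2^{-1/4}c_*x^{3/4}$ for every subsequential limit. ∎

We define

$$
\kappa_2=2(2\log2)^{-3/4}\lim_{l\to\infty}F(l)/l^{3/4}.
$$

To pass from white noise to samples, choose $l=l(N)$ with $2^{-l}\asymp\sqrt{(\log N)/N}$. Then $l\sim\log N/(2\log2)$.

**Lemma 3.4** *Let $p,q$ be bounded densities on $[0,1]\times[-\frac12,\frac12]$, and define $\Delta(h),\Delta_N(h)$ from these densities and two independent samples. The samples can be coupled with white noise of intensity $p+q$ so that*

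$$
E\sup_h\big|\sqrt N(\Delta_N-\Delta)(h)-W(\pi_lh)\big|\le C\sqrt l\,\log l.
$$

*The supremum is over all admissible $h$, and $C$ depends only on the bound for the densities.*

**Proof.** Poissonization costs $O(1)$, as does the noise of $U_0$. Divide the square into cells of side $2^{-l}$. Their expected counts are $O(l)$.

By the Komlós–Major–Tusnády theorem [8], a Poisson variable of mean at most $Cl$ can be coupled with a normal variable of the same mean and variance so that their difference $\zeta$ satisfies $E\exp(|\zeta|/(C\log l))\le C$. Apply this independently to every cell and both samples, and extend the resulting centered Gaussian cell variables to a white noise.

Since $\sqrt N\asymp2^l\sqrt l$, Lemma 2.2(a) bounds the normalized error on $[h]$ by $C\sqrt l\log l$. The set $U_h\setminus[h]$ meets $O(2^l)$ cells, and the largest cell count has expectation $O(l)$. Its normalized contribution is therefore $O(\sqrt l)$. Finally, (7) bounds the difference between the Gaussian noises of $[h]$ and $U_{\pi_lh}$ by $O(\sqrt l)$. ∎

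**Theorem 3.5** *Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent and uniform in the unit square. Match as many of $Y_1,\dots,Y_N$ as possible to distinct, coordinatewise larger points among $X_1,\dots,X_N$. If $M_N$ of the points $Y_k$ remain unmatched, then*

$$
\frac{M_N}{\sqrt N(\log N)^{3/4}}\longrightarrow\kappa_2\in(0,\infty)\qquad\text{almost surely and in }L^1.
$$

**Proof.** By the deficiency form of Hall's theorem, $M_N=N\sup_h\Delta_N(h)$. After a translation and a dilation, the square is $\{|y|\le\min(t,1-t)\}$, with $p+q=4$ on it. It suffices to consider $h$ with $h(0)=h(1)=0$. Lemma 3.4 gives

$$
EM_N/\sqrt N=2F(l)+o(l^{3/4}),
$$

so the normalized means converge to $\kappa_2$. The bounded difference inequality $P[|M_N-EM_N|>x]\le2e^{-x^2/N}$ gives both modes of convergence. Positivity follows from Shor's bound $EM_N\ge c\sqrt N(\log N)^{3/4}$ [14]. ∎

### 3.2 Three or More Outcomes

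For any $m\ge2$ and $\xi\in S$, let $\omega(\xi)$ be the geometric mean of the $m$ coordinates of $e-\xi$. This function is concave. For $m=2$ it equals $\sqrt{(1-\xi^2)/2}$.

Let $m\ge3$, and consider the difference of two independent Poisson processes, each of constant intensity $\chi>0$. Put $w(t)=\langle\xi,t\rangle$. For a bounded open set $A\subset e^\perp$, let $\Phi(A;\xi,\chi)$ be the expected supremum of the integral of $\mathbb 1_{U_h}-\mathbb 1_{U_w}$ against this difference, over admissible $h$ equal to $w$ outside $A$.

**Proposition 3.6** *There is $\kappa_m\in(0,\infty)$ such that, for $\xi\in\operatorname{int}S$ and every open parallelepiped $A$,*

$$
\lim_{L\to\infty}L^{1-m}\Phi(LA;\xi,\chi)=\kappa_m\chi^{1-1/m}\omega(\xi)|A|.
$$

**Proof.** Take first $\xi=0$ and $\chi=1$. The function $\Phi$ is nonnegative and translation invariant. It is superadditive on disjoint sets, because perturbations can be glued. Put

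$$
\Phi_*=\sup_{L\ge1}L^{1-m}\Phi\big((0,L)^{m-1}\big).
$$

This number is finite by Lemma 2.2(b). It is positive because a single favorable point close to the plane gives a gain of one.

Packing with cubes shows that $\liminf L^{1-m}\Phi(LA)\ge\Phi_*|A|$ for every bounded open $A$. Applying this to the complement of $\bar A$ in a larger cube gives the matching upper bound for parallelepipeds. Set $\kappa_m=\Phi_*/\omega(0)$.

For general $\xi$, use the diagonal map with entries $(e-\xi)_k/\omega(\xi)$. It preserves volume and order. It takes the graph of $w$ over $A$ to a parallelepiped in $e^\perp$ of area $|A|\omega(\xi)/\omega(0)$. The boundary condition says that $\partial U_h$ contains the rest of the plane, and this is also preserved. A dilation by $\chi^{1/m}$ accounts for the intensity. ∎

We shall compare variable intensities with constant ones. Raising the intensity of a centered Poisson process adds an independent centered process. By Jensen's inequality, this cannot decrease an expected supremum of integrals.

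## 4 Sensitivity of the Optimal Value

For admissible $h$ and $A\subset e^\perp$, define

$$
\mathcal A_A(h)=\int_A\rho(t,h(t))^{1-1/m}\,\omega(\nabla h(t))\,dt,\qquad\mathcal A=\mathcal A_{e^\perp}.
$$

Since $\mathbf n\,dS=(e-\nabla h)\,dt$, the number $\mathcal A(h_i)$ is the surface integral in (3).

For $m=2$ we need one local formula. Let the white noise have intensity $p_z+q$ with $z\in Z_N$. Let $j\sim l/2$, $|I|=2^{-j}$, and $w=\pi_jh$ with $h\in\mathcal H$. Then, uniformly in these choices,

$$
|I|\,EM\big(I,w,\mathcal L_{l-j}(w'|_I)\big)=\sqrt N\beta_N\big[\kappa_2\mathcal A_I(w)+o(|I|)\big].\tag{11}
$$

To see this, note that the polygons involved lie in a region of diameter $O(|I|)$. The Sudakov–Fernique inequality compares $EM$ with its values for the least and greatest intensities in that region, both of which are $2\rho+o(1)$. Now apply Lemma 3.2, together with

$$
\sqrt{2\rho(1-\xi^2)}=2\rho^{1/2}\omega(\xi),\qquad 2F(l-j)\sim\kappa_2\big(\tfrac12\log N\big)^{3/4}.
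$$

### 4.1 Upper Bound

**Theorem 4.1** *For each $i$, we have $\limsup_N\bar D_{N,i}(\hat z)/\beta_N\le\kappa_m\mathcal A(h_i)$.*

**Proof.** We omit the argument $\hat z$. Since $E\Delta_N(h_i)=0$, we may subtract $\Delta_N(h_i)$ inside the supremum.

*The case $m=2$.* Put $\varepsilon_N=N^{-1/4}\log N$. By (4) and (5), outside an event of probability at most $1/N$, every $h\in\mathcal H_i(\delta_N)\setminus\mathcal H_i(\varepsilon_N)$ has $\Delta_N(h)<\Delta_N(h_i)$. Since $\Delta\le0$, Lemma 3.4 gives

$$
\sqrt N\,\bar D_{N,i}\le E\sup_{h\in\mathcal H_i(\varepsilon_N)}\big[W(\pi_lh)-W(\pi_lh_i)\big]+o(l^{3/4}).
$$

Choose $2^{-j}\asymp\varepsilon_N$, so that $j\sim l/2$. The variables $W(\pi_jh)-W(\pi_lh_i)$ have variances $O(2^{-j})$, and by (7) they contribute $O(\sqrt l)$. For the remainder $W(\pi_lh)-W(\pi_jh)$, apply Lemma 3.1 and (11) on each interval of length $2^{-j}$. We obtain

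$$
\bar D_{N,i}/\beta_N\le\kappa_2\sup_{h\in\mathcal H_i(\varepsilon_N)}\mathcal A(\pi_jh)+o(1).
$$

Every uniform limit $\tilde h$ of these polygons on $[0,1]$ satisfies $d(\tilde h,h_i)=0$. Where $\tilde h\ne h_i$, the continuous density $\rho$ vanishes between the two graphs, and hence on them. Where $\tilde h=h_i$, the derivatives agree almost everywhere. Thus $\mathcal A(\tilde h)=\mathcal A(h_i)$. Since $\omega$ is concave, $\mathcal A$ is upper semicontinuous under uniform convergence of admissible functions. The bound follows by compactness.

*The case $m\ge3$.* Discard the nonpositive drift $\Delta$, multiply by $N$, and Poissonize. The error $O(\sqrt N)$ is negligible compared with $N^{1-1/m}$.

Fix a small $\eta>0$. Partition $[0,1]^{m-1}$ into cubes $Q$ of side $r\le\eta$, so small that $|h_i-w_Q|\le\eta r$ on $Q$, where $w_Q$ is the tangent affine function at the center. Let $\xi_Q$ be its gradient, and let $\rho_Q$ be the value of $\rho$ at the point of tangency.

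Truncate $h$ to the band $h_i\pm\eta r$, and call the result $\tilde h$. By Lemma 2.3(a), for large $N$ this changes $U_h$ only within $\{\rho\le\eta r\}$. By Lemma 2.2(b), the expected maximal cost is $O((\eta rN)^{1-1/m})$.

Next truncate $\tilde h$ to the band $w_Q\pm c_0\operatorname{dist}(\cdot,Q^c)$. The gradients $\xi_Q$ lie in a compact subset of $\operatorname{int}S$, so the result is admissible for a fixed small $c_0>0$. It equals $w_Q$ outside $Q$. Over $Q$, the change is confined to

$$
\{\operatorname{dist}(t,\partial Q)\le2\eta r/c_0,\ \ |y-w_Q(t)|\le2\eta r\}.
$$

This deterministic set is covered by $O(\eta^{2-m})$ cubes of side $\eta r$. By Lemma 2.2(b), the cost is $O(\eta|Q|N^{1-1/m})$.

The remaining perturbations over $Q$ lie in a region where both intensities are at most $N(\rho_Q+Cr)$. Their expected maximal gain is therefore at most $\Phi(N^{1/m}Q;\xi_Q,\rho_Q+Cr)$. The noise between $h_i$ and the functions $w_Q$ has mean zero. Proposition 3.6 yields

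$$
\limsup_N\bar D_{N,i}/\beta_N\le\kappa_m\sum_Q(\rho_Q+Cr)^{1-1/m}\omega(\xi_Q)|Q|+C\eta^{1-1/m}.
$$

Letting $\eta\downarrow0$ completes the proof. ∎

### 4.2 Lower Bound

The lower bound must hold throughout $Z_N$, so we first follow the active boundaries as $z$ varies. Let $O_i=\{t:\rho(t,h_i(t))>0\}$, and let $h^z$ be any maximizer in the definition of $D_i(z)$.

**Lemma 4.2** *Let $K\subset O_i$ be a finite union of closed cubes. For $z$ near $\hat z$, we have $p_z=q$ on the graph of $h^z$ over $K$. Moreover, $h^z\to h_i$ in $C^1(K)$ as $z\to\hat z$.*

**Proof.** Choose $r>0$ with $K'=\{\operatorname{dist}(\cdot,K)\le r\}\subset O_i$. For $z$ near $\hat z$, we have $\partial_y(q-p_z)>0$ in a fixed band around the graph of $h_i$ over $K'$. By the implicit function theorem, the zero set of $q-p_z$ in this band is the graph of a function $w^z$, and $w^z\to h_i$ in $C^1(K')$. Lemma 2.3(a) gives $h^z\to h_i$ uniformly on $K'$.

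On $K'$, truncate $h^z$ to the band $w^z\pm c_0\operatorname{dist}(\cdot,K)$, with a fixed small $c_0>0$. For $z$ near $\hat z$, this changes nothing near $\partial K'$ and gives an element of $\mathcal H_i(\delta_0)$. Any actual change moves the graph toward $w^z$, and so strictly increases $\Delta(z,\cdot)$. By maximality, $h^z=w^z$ on $K$. ∎

**Theorem 4.3** *For each $i$,*

$$
\liminf_{N\to\infty}\ \inf_{z\in Z_N}\frac{\bar D_{N,i}(z)-D_i(z)}{\beta_N}\ge\kappa_m\mathcal A(h_i).
$$

**Proof.** Fix $K$ as in Lemma 4.2 and a sequence $z_N\in Z_N$, and write $h^N=h^{z_N}$. It suffices to prove the bound with $\mathcal A_K(h_i)$, since such sets $K$ exhaust $O_i$.

Let $\mathcal C$ be a class of admissible functions that equal $h^N$ outside $K$ and differ from it by at most $\varepsilon=O(r_N)$. For large $N$, we have $\mathcal C\subset\mathcal H_i(\delta_N)$. The Lipschitz function $q-p_{z_N}$ vanishes on the graph of $h^N$ over $K$. Therefore

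$$
\bar D_{N,i}(z_N)-D_i(z_N)\ge E\sup_{h\in\mathcal C}(\Delta_N-\Delta)(z_N,h)-C\varepsilon^2.\tag{12}
$$

*The case $m=2$.* Choose $2^{-j}\asymp N^{-1/4}$ and put $w=\pi_jh^N$. On each dyadic interval $I\subset K$ of length $2^{-j}$, allow all functions $w+\psi_I$ with $\psi\in\mathcal L_{l-j}(w'|_I)$. Elsewhere keep $h^N$. Then $\varepsilon^2=O(N^{-1/2})=o(\beta_N)$.

The choices on different intervals do not constrain each other. By Lemma 3.4 and (11), the expectation in (12) equals

$$
\beta_N\Big[\kappa_2\sum_{I\subset K}\mathcal A_I(w)+o(1)\Big].
$$

By Lemma 4.2, the sum tends to $\mathcal A_K(h_i)$.

*The case $m\ge3$.* Fix $\eta\in(0,1)$. Divide $K$ into cubes $Q$, and define $\xi_Q,\rho_Q$ as in the proof of Theorem 4.1. Take the cubes so small that, for large $N$,

$$
\xi_Q+(\nabla h^N-\xi_Q)/\eta\in S\quad\text{on }Q,
$$

and both densities are at least $(1-\eta)\rho_Q$ near the graph over $Q$.

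Pack $Q$ with cubes of side $LN^{-1/m}$. On each small cube, allow $h=h^N+(1-\eta)\psi$, where $\psi$ is Lipschitz, vanishes outside that cube, and satisfies $\xi_Q+\nabla\psi\in S$. These functions are admissible because $S$ is convex. Also $\varepsilon^2=O(N^{-2/m})=o(\beta_N)$.

Poissonize, apply the change of variables

$$
y\mapsto\langle\xi_Q,t\rangle+\frac{y-h^N(t)}{1-\eta},
$$

and dilate by $N^{1/m}$. The resulting intensities are at least $(1-\eta)^2\rho_Q$ in the relevant region. Each small cube thus gives an expected gain of at least

$$
\Phi\big((0,L)^{m-1};\xi_Q,(1-\eta)^2\rho_Q\big)
$$

points, and $Q$ contains $(1+o(1))|Q|N^{1-1/m}L^{1-m}$ small cubes. Insert this into (12). Let $N\to\infty$, then $L\to\infty$ using Proposition 3.6, and finally let $\eta$ and the size of the cubes $Q$ tend to zero. ∎

### 4.3 Limit Theorem

**Theorem 4.4** *Let $m\ge2$, let $\hat z$ be a regular solution of (1), and let the two samples be independent. With probability tending to one, the sample problem has an optimal solution. There are deterministic numbers $B_N$ satisfying (2) and (3). In particular,*

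$$
\sqrt N(\varphi_N-\varphi-B_N)\ \Longrightarrow\ \mathcal N\big(0,\ \operatorname{Var}\hat u(X_{\hat z})+\operatorname{Var}\hat u(Y)\big).
$$

*If $q$ is not identically zero on any of the boundaries $\partial U_i$, then, with probability tending to one, every optimal solution of the sample problem is feasible for (1).*

**Proof.** Put $b_i=\kappa_m\mathcal A(h_i)$, and define

$$
\bar\varphi_N=\min\{f(z):z\in Z_N,\ \bar D_{N,i}(z)\le0\text{ for all }i\},\qquad B_N=\bar\varphi_N-\varphi.
$$

By Lemma 2.3(b), Lemma 2.4 applies on $Z_N$ to both $D_i$ and $\bar D_{N,i}$, for every $\eta>0$ and all sufficiently large $N$.

Apply it at $\hat z$ with $c_i=\bar D_{N,i}$ and $\sigma_i=\bar D_{N,i}(\hat z)$. By Theorem 4.1, the problem defining $\bar\varphi_N$ is feasible, and

$$
B_N\le\beta_N\sum_i\lambda_ib_i+o(\beta_N).
$$

Let $\bar z_N$ be a minimizer of that problem. It is feasible for (1), so condition (ii) gives $\|\bar z_N-\hat z\|=o(r_N)$. By Theorem 4.3, there are numbers $\sigma_i=-(b_i+o(1))\beta_N$ with $D_i(\bar z_N)\le\sigma_i$. Lemma 2.4 at $\bar z_N$, with $c_i=D_i$ and this $\sigma$, produces a feasible point of (1). Hence

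$$
\varphi\le\bar\varphi_N-\beta_N\sum_i\lambda_ib_i+o(\beta_N).
$$

This proves (3).

Now put $\zeta_i=\Delta_N(\hat z,h_i)=O_P(N^{-1/2})$, and let $\varepsilon$ be the largest of the errors in Proposition 2.5. Apply Lemma 2.4 at $\bar z_N$, with $c_i=\bar D_{N,i}$ and $\sigma_i=\zeta_i+\varepsilon$. With probability tending to one, the resulting point is feasible for the sample problem. Thus

$$
\varphi_N\le\bar\varphi_N+\langle\lambda,\zeta\rangle+o_P(N^{-1/2}).
$$

The feasible set of the sample problem is compact, because the upper sets are closed and $g$ is continuous. Let $z_N$ be any optimal solution. By (5), (6) and the last inequality, $\|z_N-\hat z\|=o_P(r_N)$, uniformly over such solutions. Proposition 2.5 then gives $\bar D_{N,i}(z_N)\le-\zeta_i+\varepsilon$. Lemma 2.4 at $z_N$, with $\sigma_i=-\zeta_i+\varepsilon$, yields

$$
\bar\varphi_N\le\varphi_N-\langle\lambda,\zeta\rangle+o_P(N^{-1/2}).
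$$

The quantity $\langle\lambda,\zeta\rangle$ is the sample average in (2), and its mean is zero. This proves (2), and the normal limit follows from the classical central limit theorem.

Under the last hypothesis, all $b_i$ are positive. Theorem 4.3 gives

$$
D_i(z_N)\le-\zeta_i+\varepsilon-(b_i-o(1))\beta_N.
$$

Since $\sqrt N\beta_N\to\infty$, the right hand side is negative for all $i$ with probability tending to one. ∎
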